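# The implicit bias of Adam with decaying step sizes on nonseparable data

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are only partly separable, gradient descent on the logistic risk diverges along a Euclidean maximum margin direction. This work studies Adam on such data, with arbitrary momentum, step sizes proportional to $t^{-a}$ for $1/2<a<1$, and $1-\beta_2$ proportional to $t^{-b}$ for $0\le b<1$.

Firstly, take any finite data set, a fixed batch size, and a positive stability constant. If $a+b<1$, the iterates drift at polynomial speed along the *skewness* of the gradient noise, projected onto the recession cone of the risk, whenever this projection is nonzero. This direction can be orthogonal to every training example. Constant $\beta_2$ near $1$ is covered up to an error $O(\sqrt{1-\beta_2})$. If $a+b>1$, the iterates instead maximize a weighted Euclidean margin.

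Secondly, take batches of size $t^q$ with $q>2a$, no stability constant, and $b>a$, and suppose each feature is nonzero on some nonseparable example. Then Adam converges to the edge of stability: its inverse effective step sizes tend almost surely to the solution of the dual *max-cut semidefinite program* of the limiting Hessian. If also $2a+b\ge2$, this solution defines the norm in which the margin is maximized.

## 1 Overview

Given examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, put $z_i:=-y_ix_i$ and

$$\ell(r):=\ln(1+e^r),\qquad \ell_i(w):=\ell(\langle w,z_i\rangle),\qquad R:=\frac1n\sum_{i=1}^n\ell_i,\qquad \mathcal E:=R-\inf R .$$

Ji and Telgarsky (2018) split every such problem in two. Call example $i$ *separable* if some $u$ has $\langle u,z_i\rangle<0$ and $\langle u,z_k\rangle\le0$ for all $k$. Let $I_c$ index the separable examples, let $I_S$ index the others, and set $S:=\operatorname{span}\{z_i:i\in I_S\}$. The risk of the examples in $I_S$ has a unique minimizer $\bar w\in S$.

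For $\omega\ge0$, $\kappa\in\mathbb R^d$, and a positive diagonal matrix $P$, write $|u|_P^2:=u^\top Pu$ and define

$$\mathcal C_\omega:=\{u\in S^\perp:\langle u,z_i\rangle\le-\omega\ \text{ for } i\in I_c\},\qquad u_P(\omega,\kappa):=\operatorname*{arg\,min}_{u\in\mathcal C_\omega}|u-\kappa|_P .$$

Thus $\mathcal C_0$ is the recession cone of $R$, and $u_P(1,0)$ is the hard-margin predictor of the separable part in the norm $|\cdot|_P$. When $I_c\neq\emptyset$, Ji and Telgarsky show that gradient descent diverges in the direction of $u_I(1,0)$. The nonseparable examples affect this direction only through their span.

The subject here is Adam (Kingma and Ba, 2015), written without bias correction. Let $g_t$ be the average of $\nabla\ell_i(w_t)$ over $B_t$ independent uniform indices. From any $w_1$, any $v_0\ge0$, and $m_0=0$, the coordinate-wise updates are

$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad v_t=(1-\delta_t)v_{t-1}+\delta_tg_t^2,\qquad w_{t+1}=w_t-\frac{\eta_tm_t}{\sqrt{v_t}+\varepsilon}.$$

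Throughout,

$$\beta\in[0,1),\qquad \eta_t=\eta t^{-a},\quad \eta>0,\ a\in(\tfrac12,1),\qquad \delta_t=\delta t^{-b},\quad \delta\in(0,1),\ b\in[0,1).$$

The usual constant $\beta_2=1-\delta$ is the case $b=0$.

Adam's bias will be expressed through the limiting gradients and Hessians of the individual examples. Set $(\bar g_i,H_i):=(\nabla\ell_i(\bar w),\nabla^2\ell_i(\bar w))$ for $i\in I_S$, set $(\bar g_i,H_i):=(0,0)$ for $i\in I_c$, and let $H:=\frac1n\sum_iH_i$.

**Theorem 1.1 (Fixed batch size).** Let the data be arbitrary, $B_t=B$, and $\varepsilon>0$. Let $\bar g$ be the average of $B$ independent uniform draws from $(\bar g_i)_{i\le n}$, with coordinates $\bar g^{(j)}$. Define

$$\sigma_j^2:=\mathbb E(\bar g^{(j)})^2,\qquad P:=\operatorname{diag}(\sigma_j+\varepsilon),\qquad \kappa_j:=\frac{\mathbb E(\bar g^{(j)})^3}{2\sigma_j(\sigma_j+\varepsilon)^2},\qquad \Lambda_t:=\sum_{s\le t}\eta_s\delta_s,$$

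with $\kappa_j:=0$ if $\sigma_j=0$. There are $\delta_*,C>0$, independent of $\delta$, such that the following hold almost surely.

1. If $b=0$ and $\delta\le\delta_*$, then $\limsup_t|w_t/\Lambda_t-u_P(0,\kappa)|\le C\sqrt\delta$.
2. If $b>0$ and $a+b<1$, then $w_t/\Lambda_t\to u_P(0,\kappa)$.
3. If $a+b=1$, then $w_t/\ln t\to u_P(1-a,\eta\delta\kappa)$.
4. If $a+b>1$, then $w_t/\ln t\to(1-a)\,u_P(1,0)$.

For small $\varepsilon$, $\kappa_j$ is about half the skewness of the $j$th gradient coordinate. Parts 1 and 2 identify a direction when $u_P(0,\kappa)\ne0$, and otherwise only bound the growth of $w_t$. This direction need not maximize any margin.

**Example.** Take $B=1$ and seven examples in $\mathbb R^4$. The points $(1,0,1,0)$ and $(0,1,1,0)$ each appear with labels $+,+,-$, and the point $e_4$ appears with label $+$. Only the last example is separable, and gradient descent converges in direction to $e_4$.

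Here $\mathbb E(\bar g^{(j)})^3=\sigma_j^2/3$, so $(P\kappa)_j=\sigma_j/(6\sigma_j+6\varepsilon)$, where $\sigma_1=\sigma_2=\sigma_3/\sqrt2$ and $\sigma_4=0$. The space $S^\perp$ is spanned by $e_4$ and $(1,1,-1,0)$. Hence $u_P(0,\kappa)$ is a positive multiple of $(1,1,-1,0)$, which is orthogonal to all the data.

One might expect that removing the noise restores the $\ell_\infty$ bias which full-batch Adam has on separable data. In the regime below it does not. The iterates oscillate along $S$, and these oscillations choose the geometry.

**Theorem 1.2 (Growing batches).** Suppose $H_{jj}>0$ for all $j$, meaning each feature is nonzero on some nonseparable example. Let $\varepsilon=0$, $v_0>0$, $a<b<1$, and $B_t=\lceil t^q\rceil$ for any $q>2a$. Put $\theta:=\frac{1-\beta}{2(1+\beta)}$, and let $P_*$ be the unique solution of

$$\text{minimize }\operatorname{tr}P\quad\text{over diagonal }P\succeq\theta H.\tag{1.1}$$

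The following hold almost surely.

1. **(Risk.)** $\mathcal E(w_t)=O(t^{b-2a})$.
2. **(Preconditioner.)** $\operatorname{diag}(\sqrt{v_t})/\eta_t\to P_*$.
3. **(Parameters.)** If also $2a+b\ge2$, which is automatic for $a\ge2/3$, then $w_t/\ln t\to u_{P_*}(1,0)$.

The dual of (1.1) maximizes $\theta\operatorname{tr}(HX)$ over $X\succeq0$ with unit diagonal, which is the relaxation of Goemans and Williamson (1995). Both programs are strictly feasible. For a fixed dual optimum $X$, complementary slackness forces $(P_*)_{jj}=\theta(HX)_{jj}$, which proves uniqueness.

So although $\eta_t\to0$, the effective step sizes $\eta_t/\sqrt{v_t}$ tend to positive limits which do not depend on the schedule. The theorem holds from every initial point, and it places no restriction on how many eigenvalues reach the stability threshold.

Both theorems are asymptotic. In Theorem 1.2 the noise may vanish at an arbitrarily fast polynomial rate, but exact full-batch gradients and constant $\beta_2$ are not covered.

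The remaining sections proceed as follows.

**Problem structure (Section 2).** A deterministic lemma finds the limit of any sequence in $S^\perp$ driven by exponential weights and a drift.

**Fixed batch size (Section 3).** Adam is reduced to preconditioned gradient descent plus the drift $\eta_t\delta_t\kappa$.

**Growing batches (Section 4).** Noise enforces the constraint in (1.1), and an energy inequality drives down its objective.

**Open problems (Section 5) and appendices.** The appendices contain the full proofs.

### 1.1 Related work

The maximum margin bias of gradient descent is due to Soudry et al. (2018) for separable data, and to Ji and Telgarsky (2018) in general. The latter's decomposition is used throughout. The former's device of subtracting a comparator written in dual variables is used in Lemma 2.3. Large step sizes are studied by Wu et al. (2023) and Meng et al. (2024).

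Earlier margin results for Adam assume separability. The full-batch method has a Euclidean bias when $\varepsilon>0$ (Wang et al., 2022), and an $\ell_\infty$ bias when $\varepsilon=0$ (Zhang et al., 2024). Per-sample updates can depart from the latter (Baek et al., 2025). AdaGrad maximizes a weighted Euclidean margin whose weights depend on its trajectory (Qian and Qian, 2019). With separability, both the gradient noise and the Hessian vanish in the limit, so neither $\kappa$ nor (1.1) appears.

The correlation between $m_t$ and $v_t$ is known to bias Adam (Reddi et al., 2018), and Dereich et al. (2025) connect this bias to asymmetry of the data in quadratic problems. Theorem 1.1 computes how it accumulates along the recession cone, and when it overtakes margin maximization. Li et al. (2025) analyze a different drift, which reduces sharpness near a manifold of minimizers. The schedule $1-\beta_2=t^{-b}$ comes from Shazeer and Stern (2018).

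The closest work to Theorem 1.2 is by Cohen et al. (2022, 2025). The first of these papers observes that Adam equilibrates at the threshold $P\succeq\theta H$. The second models RMSProp by a heuristically derived "central flow", whose stationary preconditioner solves a semidefinite program. At zero gradient that program is (1.1) with $\beta=0$, and they note its connection to max-cut. **The program is therefore their prediction.** The contributions here are a convergence proof for the discrete algorithm with momentum, in the stated regime, and the resulting implicit bias.

For plain gradient descent, self-stabilization is analyzed by Damian et al. (2023), and Berthier (2026) derives the central flow perturbatively. The comparison of two runs in Lemma 4.2 adapts the saddle-escape argument of Jin et al. (2017). The handling of momentum in Lemma 4.1 is in the spirit of Défossez et al. (2022).

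## 2 Problem structure

From now on the data enter only through $(z_i)$, which frees the letters $x$ and $y$. Positive constants $c,C$ may change between occurrences. Products and quotients of vectors are coordinate-wise, and $|u|_H^2:=u^\top Hu$.

Let $\Pi_S$ and $\Pi_\perp$ be the orthogonal projections onto $S$ and $S^\perp$. Let $M_P$ be the inverse of $\Pi_\perp P\Pi_\perp$ on $S^\perp$, extended by zero on $S$. Then $\Pi_P:=M_PP$ is the $P$-orthogonal projection onto $S^\perp$, and $\langle M_Pz,y\rangle_P=\langle z,y\rangle$ for $y\in S^\perp$.

**Theorem 2.1 (Ji and Telgarsky, 2018, Theorem 3.1).** The set $\mathcal C_1$ is nonempty. Over $S$, the function $R_S:=\frac1n\sum_{i\in I_S}\ell_i$ has compact sublevel sets and is strongly convex on them. Its minimizer $\bar w$ satisfies $R_S(\bar w)=\inf R$.

The following consequences are used repeatedly. Put $G(w):=\sum_{i\in I_c}\ell'(\langle w,z_i\rangle)$.

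**Lemma 2.2.**

1. For all $w$ and $i$, each of
$$G(w),\quad\min\{1,|\Pi_Sw-\bar w|\},\quad\min\{1,\mathcal E(w)\},\quad|\nabla\ell_i(w)-\bar g_i|,\quad\|\nabla^2\ell_i(w)-H_i\|$$
is at most $C|\nabla R(w)|$. Conversely, $|\nabla R(w)|^2\le C\mathcal E(w)$.
2. $\sum_i\bar g_i=0$ and $\sum_i\bar g_i\bar g_i^\top\succeq cH$.
3. If $|w_{t+1}-w_t|$ is bounded by a fixed sequence decreasing to $0$, then $\sum_{0\le k<t}\beta^k\ell'(\langle w_{t-k},z_i\rangle)\le C\ell'(\langle w_t,z_i\rangle)$.

Every parameter limit in this work comes from the next lemma.

**Lemma 2.3.** Fix $P$, $\kappa$, and $\omega\in(0,1]$. Let $y_t\in S^\perp$ satisfy

$$y_{t+1}=y_t-\sum_{i\in I_c}\lambda_{t,i}M_Pz_i+\mu_t\Pi_P\kappa+e_t,$$

where $\lambda_{t,i},\mu_t\ge0$ and $\lambda_{t,i},\mu_t,e_t\to0$. Suppose each $\langle y_t,z_i\rangle$ is bounded above, and $\lambda_{t,i}=\Theta(t^{\omega-1}e^{\langle y_t,z_i\rangle})$. With $\Lambda_t:=\sum_{s\le t}\mu_s$ and $J_t:=\sum_{s\le t}\sum_i\lambda_{s,i}$, suppose also that for some $\vartheta\ge0$,

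$$\sum_{s\le t}|e_s|_P\le\vartheta\Lambda_t+o(\ln t+\Lambda_t+J_t).$$

1. If $\mu_t=\mu/t$ and $\vartheta=0$, then $y_t/\ln t\to u_P(\omega,\mu\kappa)$.
2. If $\Lambda_t/\ln t\to\infty$, then $\limsup_t|y_t/\Lambda_t-u_P(0,\kappa)|_P\le2\vartheta$.

## 3 Adam with a fixed batch size

Assume the setting of Theorem 1.1. Write $\varphi(v):=1/(\sqrt v+\varepsilon)$, $\varphi_t:=\varphi(v_t)$, and $\gamma_t:=|\nabla R(w_t)|$. Define

$$\tilde w_t:=w_t-\frac{\beta}{1-\beta}\eta_{t-1}\varphi_{t-1}m_{t-1},\qquad Q_t:=\sum_{j:\sigma_j>0}(v_{t,j}-\sigma_j^2)^2+\sum_{j:\sigma_j=0}v_{t,j}.$$

The first sequence removes the momentum, and the second measures the error in the preconditioner. In this section $c,C$ are deterministic and independent of $\delta$, while $O(1)$ denotes an almost surely bounded sequence.

The proof has two steps before Lemma 2.3 can be applied.

1. **Extracting the drift.** A large gradient enlarges its own denominator, so the longer tail of the noise is underweighted.
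2. **Summing the errors.** Their total is small compared with the total drift $\Lambda_t$.

**Lemma 3.1.** There are bounded martingale differences $\xi_t$ such that, whenever $\delta_t\le1/2$,

$$\tilde w_{t+1}=\tilde w_t-\eta_t\varphi_{t-1}\nabla R(w_t)+\eta_t\delta_t\kappa+\eta_t\xi_t+f_t,$$

where $|f_t|\le C\eta_t\sqrt{\delta_t}\,(\delta_t+Q_{t-1}+\gamma_t^2)+C\eta_t^2$.

**Lemma 3.2.** There is $\delta_*>0$ with the following property. If $\delta_t\le\bar\delta\le\delta_*$ for all large $t$, then almost surely $\mathcal E(w_t)$ is bounded and

$$\sum_{s\le t}\eta_s\gamma_s^2\le C\bar\delta\Lambda_t+O(1),\qquad\sum_{s\le t}\eta_sQ_{s-1}\le C\Lambda_t+O(1).$$

The separable examples move the iterates a distance of order $\ln t$, while the drift has total size $\Lambda_t$. The threshold $a+b=1$ is where these balance.

## 4 Adam with growing batches

Assume the setting of Theorem 1.2, and define

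$$p_t:=\frac{\sqrt{v_t}}{\eta_t},\quad P_t:=\operatorname{diag}(p_t),\quad\Delta_t:=w_{t+1}-w_t,\quad D_t:=\frac{g_t}{p_t},\quad h_t:=\frac{\eta_t}{\sqrt{\delta_t}},\quad r_t:=\frac{D_t^2}{h_t^2}.$$

Then $h_t$ decreases to $0$, and $r_t=\delta_tg_t^2/v_t\in[0,1)^d$. Adam becomes

$$\Delta_t=\beta\frac{p_{t-1}}{p_t}\Delta_{t-1}-(1-\beta)D_t,\qquad p_t\sqrt{1-r_t}=e^{-\tau_t}p_{t-1},\tag{4.1}$$

where $e^{-\tau_t}:=\sqrt{1-\delta_t}\,\eta_{t-1}/\eta_t$. Since $1/t=o(\delta_t)$, it follows that $\tau_t=(\frac12+o(1))\delta_t$. In particular $p_t$ can rise abruptly, but it can only fall slowly.

Fix $\bar\beta\in(\beta,1)$. For large $t$,

$$|\Delta_t|\le\bar\beta|\Delta_{t-1}|+|D_t|,\qquad\text{and hence}\qquad|\Delta_t|^2\le\bar\beta|\Delta_{t-1}|^2+C|D_t|^2.\tag{4.2}$$

Thus $|\Delta_t|\le Ch_t$ for all $t$, with $C$ deterministic. Since $q>2a$, Hoeffding's inequality and the Borel–Cantelli lemma show that almost surely each index has frequency $1/n+o(\eta_t)$ in batch $t$. Consequently

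$$g_t=\nabla R(w_t)+o(\eta_t).\tag{4.3}$$

The remaining statements in this section hold almost surely, with constants that may depend on the sample path.

### 4.1 Risk convergence

A crude energy, which tolerates abrupt changes in $p_t$, gives global convergence.

**Lemma 4.1.** $\mathcal E(w_t)\to0$. If the coordinates of $p_t$ are bounded away from $0$, then they are also bounded above, and $\mathcal E(w_t)=O(h_t^2)$.

### 4.2 Preconditioner convergence

There are three steps: $P_t$ becomes feasible for (1.1), it stops jumping, and it becomes optimal.

For feasibility, note that an unstable $P_t$ must have been unstable for a long time, because $p_t$ falls slowly. Over that time the effect of a single sampled index is amplified beyond any polynomial.

**Lemma 4.2.** $\limsup_t\theta\|P_t^{-1/2}HP_t^{-1/2}\|\le1$.

Since $H_{jj}>0$, Lemmas 4.1 and 4.2 give $cI\preceq P_t\preceq CI$ and part 1 of Theorem 1.2. Put $\alpha_t:=(|\Delta_t|^2+|\Delta_{t-1}|^2)/h_t^2$. For every interval $\mathcal T$ of times,

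$$|r_t|_1\le C\alpha_t,\qquad|p_t-p_{t-1}|\le C(\alpha_t+\delta_t),\qquad\sum_{t\in\mathcal T}\alpha_t\le C\Big(1+\sum_{t\in\mathcal T}\delta_t\Big).\tag{4.4}$$

The first two bounds follow from (4.1). For the third, sum $r_t\le-\ln(1-r_t)=2\ln(p_t/p_{t-1})+2\tau_t$ and apply (4.2).

The next energy is sharp at the stability threshold. With $\mathcal E_t:=\mathcal E(w_t)$ and a large constant $K$, define

$$V_t:=\frac1{h_t^2}\left[\frac{\mathcal E_{t+1}-\beta\mathcal E_t}{1-\beta}+K\left(\mathcal E_{t+1}+\mathcal E_t-\frac{|\Delta_t|_H^2}2+\frac{|\Delta_t|_{P_t}^2}{4\theta}\right)\right].$$

**Lemma 4.3.** $V_t-V_{t-1}\le-h_t^{-2}D_t^\top(P_t-\theta H)D_t+C\alpha_t^2+o(\alpha_t+\delta_t)$.

**Lemma 4.4.** $\alpha_t\to0$.

Adding a relative entropy between $P_*$ and $P_t$ to $V_t$ cancels the term involving $D_t$. The pattern of the oscillation therefore never has to be described.

**Lemma 4.5.** $P_t\to P_*$.

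### 4.3 Parameter convergence

Projecting with $\Pi_{P_t}$ removes the nonseparable gradients exactly, since $\Pi_{P_t}\Delta_t=-M_{P_t}m_t$. The projection itself moves, which costs $o(\sum_s\eta_s\sqrt{\delta_s})+O(1)$ in total. This is $o(\ln t)$ when $2a+b\ge2$, so Lemma 2.3 applies. Appendix C gives the details.

## 5 Open problems

**Exact gradients.** Randomness is needed in Theorem 1.2 only for Lemma 4.2. Does that lemma hold for full-batch Adam from almost every initial point?

**Constant $\beta_2$.** Does $w_t/\Lambda_t$ converge in part 1 of Theorem 1.1? Is there a version of Theorem 1.2 with $b=0$ and an error vanishing with $\delta$?

**Finite time.** How long does the skewness drift take to dominate, in terms of the data and the batch size?

## References

B. Baek, M. Song, and C. Yun. Implicit bias of per-sample Adam on separable data: departure from the full-batch regime. Preprint, 2025.

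R. Berthier. The multiple timescales of gradient descent on the edge of stability: a perturbative derivation of the central flow. arXiv:2609.01034, 2026.

J. Cohen, B. Ghorbani, S. Krishnan, et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.

J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee. Understanding optimization in deep learning with central flows. In ICLR, 2025.

A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. In ICLR, 2023.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.

S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. Preprint, 2025.

M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM, 1995.

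Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. In ICML, 2017.

D. Kingma and J. Ba. Adam: a method for stochastic optimization. In ICLR, 2015.

X. Li, H. Wen, and K. Lyu. Adam reduces a unique form of sharpness: theoretical insights near the minimizer manifold. In NeurIPS, 2025.

S. Y. Meng, A. Orvieto, D. Y. Cao, and C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.

Q. Qian and X. Qian. The implicit bias of AdaGrad on separable data. In NeurIPS, 2019.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In ICLR, 2018.

N. Shazeer and M. Stern. Adafactor: adaptive learning rates with sublinear memory cost. In ICML, 2018.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

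B. Wang, Q. Meng, H. Zhang, et al. Does momentum change the implicit regularization on separable data? In NeurIPS, 2022.

J. Wu, V. Braverman, and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. arXiv:2305.11788, 2023.

C. Zhang, D. Zou, and Y. Cao. The implicit bias of Adam on separable data. In NeurIPS, 2024.

## A Omitted proofs from Section 2

Fix $u^\circ\in\mathcal C_1$.

*Proof of Lemma 2.2.* Since $-n\langle u^\circ,\nabla R(w)\rangle\ge G(w)$, the bound on $G$ holds. Hence $|\nabla R_S|\le|\nabla R|+CG\le C|\nabla R|$. Convexity, with strong convexity near $\bar w$, gives $|\nabla R_S(w)|\ge c\min\{1,|\Pi_Sw-\bar w|\}$. The per-example bounds follow because $\ell',\ell''$ are bounded and Lipschitz, and $\ell''\le\ell'$.

The bound on $\min\{1,\mathcal E\}$ is trivial unless $|\nabla R(w)|$ is small. In that case $\ell'(\langle w,z_i\rangle)\le1/2$ on $I_c$, which implies $\ell\le2\ell'$ at these points. Then $\mathcal E(w)\le C|\Pi_Sw-\bar w|^2+2G(w)\le C|\nabla R(w)|$. The converse bound holds because $\nabla R$ is Lipschitz.

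Part 2 holds because $\nabla R_S(\bar w)=0$, and both matrices are positive combinations of $(z_iz_i^\top)_{i\in I_S}$. For part 3, $\ln\ell'$ is $1$-Lipschitz, and $|w_t-w_{t-k}|=o(k)$ uniformly in $t>k$. ∎

*Proof of Lemma 2.3.* Put $N_t:=\ln t+\Lambda_t$. Taking the $P$-inner product of the recursion with $u^\circ$ and summing gives, for large $t$,

$$J_t\le C(|y_{t+1}|+N_t).\tag{A.1}$$

Each case uses a comparator $y_t^*$. Write $x_{t,i}:=\langle y_t-y_t^*,z_i\rangle$.

In case 1, the optimality conditions for $u:=u_P(\omega,\mu\kappa)$ give $u=\mu\Pi_P\kappa-\sum_i\pi_iM_Pz_i$. Here $\pi_i\ge0$, and $\pi_i>0$ only if $\langle u,z_i\rangle=-\omega$. Set $y_t^*:=u\sum_{s<t}1/s$ and $\pi_{t,i}:=\pi_i/t$. Then $\lambda_{t,i}\le Ce^{x_{t,i}}/t$ for every $i$, and $\lambda_{t,i}\ge ce^{x_{t,i}}/t$ when $\pi_i>0$. Checking the two signs of $x_{t,i}$ separately gives $(\pi_{t,i}-\lambda_{t,i})x_{t,i}\le C/t$.

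In case 2, $u:=u_P(0,\kappa)=\Pi_P\kappa-\sum_i\pi_iM_Pz_i$, where $\pi_i\ge0$, and $\pi_i>0$ only if $\langle u,z_i\rangle=0$. Set $y_t^*:=\Lambda_{t-1}u+u^\circ\ln t$ and $\pi_{t,i}:=\pi_i\mu_t$. Again $\lambda_{t,i}\le Ce^{x_{t,i}}/t$, and now $x_{t,i}\le C\ln t$ when $\pi_i>0$. Hence $(\pi_{t,i}-\lambda_{t,i})x_{t,i}\le C/t+C\mu_t\ln t$.

In both cases, $\sum_{s\le t}\sum_i(\pi_{s,i}-\lambda_{s,i})x_{s,i}\le o(N_t^2)$. The increment of $y_t-y_t^*$ is

$$\sum_i(\pi_{t,i}-\lambda_{t,i})M_Pz_i+e_t',$$

where $e'_t$ satisfies the hypothesis on $e_t$. In case 2 it absorbs the increments of $u^\circ\ln t$.

Let $\varrho_t:=\max_{s\le t+1}|y_s-y_s^*|_P$. By (A.1), $J_t\le C(\varrho_t+N_t)$. The increments are bounded, so their squares sum to at most $C(\varrho_t+N_t)$. Expanding $|y_{s+1}-y_{s+1}^*|_P^2$ and summing gives

$$\varrho_t^2\le o(N_t^2)+2\varrho_t\big(\vartheta\Lambda_t+o(\varrho_t+N_t)\big)+C(\varrho_t+N_t).$$

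Therefore $\limsup\varrho_t/N_t\le2\vartheta$, which proves both claims. ∎

## B Omitted proofs from Section 3

Let $\mathbb E_t$ condition on the batches before time $t$. The sequences $g_t,m_t,v_t$ are bounded, and $c\le\varphi_t\le C$. By Lemma 2.2, the first three conditional moments of each coordinate of $g_t$ are within $C\gamma_t$ of those of $\bar g$.

If $\sigma_j=0$, then coordinate $j$ of $z_i$ vanishes for all $i\in I_S$. Parts 1 and 3 of Lemma 2.2 then give

$$|g_{t,j}|+|m_{t-1,j}|\le CG(w_t)\le C\gamma_t.\tag{B.1}$$

*Proof of Lemma 3.1.* Substituting the update for $m_t$, and using $|\eta_t-\eta_{t-1}|\le C\eta_t^2$,

$$\tilde w_{t+1}-\tilde w_t=-\eta_t\varphi_{t-1}g_t-\eta_tF_t+O(\eta_t^2),\qquad F_t:=(\varphi_t-\varphi_{t-1})\Big(g_t+\frac\beta{1-\beta}m_{t-1}\Big).$$

Let $\xi_t$ be $-(\varphi_{t-1}g_t+F_t)$ minus its conditional mean. It remains to show that

$$|\mathbb E_tF_{t,j}+\delta_t\kappa_j|\le C\sqrt{\delta_t}\,(\delta_t+Q_{t-1}+\gamma_t^2).\tag{B.2}$$

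In all cases $|\varphi_{t,j}-\varphi_{t-1,j}|\le C\sqrt{\delta_t}\,(|g_{t,j}|+\sqrt{v_{t-1,j}})$. If $\sigma_j=0$, this and (B.1) prove (B.2). If $v_{t-1,j}<\sigma_j^2/2$, then $Q_{t-1}\ge c$, and the same bound proves (B.2).

Otherwise $v_{t-1,j},v_{t,j}\ge\sigma_j^2/4>0$, and Taylor expansion gives

$$\varphi_{t,j}-\varphi_{t-1,j}=\delta_t\varphi'(\sigma_j^2)(g_{t,j}^2-\sigma_j^2)+O\big(\delta_t^2+\delta_t\sqrt{Q_{t-1}}\big).$$

Now $\mathbb E\bar g=0$ and $\kappa_j=-\varphi'(\sigma_j^2)\mathbb E(\bar g^{(j)})^3$. Hence $\mathbb E_tF_{t,j}=-\delta_t\kappa_j+O(\delta_t(\delta_t+\sqrt{Q_{t-1}}+\gamma_t))$, and Young's inequality gives (B.2). ∎

*Proof of Lemma 3.2.* Since $\sum\eta_t^2<\infty$, every martingale with increments $O(\eta_t)$ converges almost surely. Apply smoothness of $R$ to Lemma 3.1, using $|\tilde w_t-w_t|\le C\eta_t$. For small $\delta_*$ and large $t$, Young's inequality gives

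$$\mathcal E(\tilde w_{t+1})\le\mathcal E(\tilde w_t)-c\eta_t\gamma_t^2+C\eta_t\delta_t(\delta_t+Q_{t-1})+\zeta_t,\tag{B.3}$$

where $\sum\zeta_t$ converges almost surely.

If $\mathcal E(w_t)\ge1$, then $\gamma_t\ge c$, so the two middle terms have negative sum when $\delta_*$ is small. Summing (B.3) over each excursion above level $1$ shows that $\mathcal E(w_t)$ is bounded.

The update for $v_t$, the moment bounds, and (B.1) give

$$\mathbb E_tQ_t\le(1-\delta_t)Q_{t-1}+C\delta_t(\gamma_t^2+\delta_t),\qquad|Q_t-Q_{t-1}|\le C\delta_t.$$

Multiply the first inequality by $\eta_t/\delta_t$ and sum by parts. The resulting martingale has increments $O(\eta_t)$. The increments of $\eta_t/\delta_t$ are $O(\eta_t/(t\delta_t))=o(\eta_t)$, so they can be absorbed. Writing $X_t:=\sum_{s\le t}\eta_s\gamma_s^2$ and $Y_t:=\sum_{s\le t}\eta_sQ_{s-1}$, the outcome is

$$Y_t\le C(X_t+\Lambda_t)+O(1).$$

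Summing (B.3) gives $X_t\le C\bar\delta(\Lambda_t+Y_t)+O(1)$. For small $\delta_*$, these two inequalities imply the claims. ∎

*Proof of Theorem 1.1.* Put $y_t:=\Pi_P(\tilde w_t-\sum_{s<t}\eta_s\xi_s)$. Since the risk is bounded, $\Pi_Sw_t$ is bounded and each $\langle w_t,z_i\rangle$ is bounded above. As $(I-\Pi_P)w_t=(I-\Pi_P)\Pi_Sw_t$, the difference $y_t-w_t$ is bounded.

Lemma 3.1 gives the recursion of Lemma 2.3 with $\omega=1-a$, $\mu_t=\eta_t\delta_t$, and

$$\lambda_{t,i}=\frac{\eta_t}n\ell'(\langle w_t,z_i\rangle)=\Theta\big(t^{-a}e^{\langle y_t,z_i\rangle}\big),\qquad|e_t|\le C\eta_t\gamma_t\sqrt{Q_{t-1}}+C|f_t|.$$

The bound on $e_t$ uses $\|\operatorname{diag}(\varphi_{t-1})-P^{-1}\|\le C\sqrt{Q_{t-1}}$. Since $\gamma\sqrt Q\le\bar\delta^{1/2}Q+\bar\delta^{-1/2}\gamma^2$, Lemma 3.2 yields

$$\sum_{s\le t}|e_s|_P\le C\bar\delta^{1/2}\Lambda_t+O(1).$$

If $b=0$, take $\bar\delta=\delta$. If $b>0$, then $\bar\delta$ can be arbitrarily small, so $\vartheta=0$ is allowed. Case 2 of Lemma 2.3 gives parts 1 and 2, and case 1 gives part 3. In part 4 the drift is summable, so it can be moved into $e_t$, and case 1 applies with $\mu=0$. ∎

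## C Omitted proofs from Section 4

### C.1 Risk convergence

*Proof of Lemma 4.1.* Take $t$ large, and let $U_t:=\sum_j(g_{t,j}\Delta_{t,j})_+$. By (4.3), $|g_t-g_{t-1}|\le C(|\Delta_{t-1}|+\eta_t)$. Multiplying the first equation of (4.1) by $g_{t,j}$ therefore gives

$$g_{t,j}\Delta_{t,j}\le\bar\beta(g_{t-1,j}\Delta_{t-1,j})_+-(1-\beta)p_{t,j}D_{t,j}^2+C(|\Delta_{t-1}|^2+\eta_t^2).$$

Hence $U_t\le\bar\beta U_{t-1}+C(|\Delta_{t-1}|^2+\eta_t^2)$, and by smoothness,

$$\mathcal E_{t+1}-\mathcal E_t\le\bar\beta U_{t-1}-(1-\beta)|D_t|_{P_t}^2+C(|\Delta_t|^2+|\Delta_{t-1}|^2+\eta_t^2).$$

Set $W_t:=\mathcal E_{t+1}+K_1U_t+K_2|\Delta_t|^2$, choosing first $K_1$ and then $K_2$ large. With (4.2) and $c_1:=(1-\beta)/3$, there is $C_1$ such that

$$W_t-W_{t-1}\le-h_t^2\sum_j(3c_1p_{t,j}-C_1)r_{t,j}-U_{t-1}-|\Delta_{t-1}|^2+C\eta_t^2.\tag{C.1}$$

Let $\bar p:=C_1/c_1$ and $\psi(p):=c_1p+2C_1\ln_+(\bar p/p)\ge0$. For scalars $p>0$, $r\in[0,1)$, and $\tau\ge0$,

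$$\psi(p)-\psi(p\sqrt{1-r})\le c_1pr-C_1r\,\mathbf 1[p\le\bar p]\le(2c_1p-C_1)r,$$

$$\psi(e^{-\tau}p)-\psi(p)\le-c_1(1-e^{-\tau})p+2C_1\tau.$$

Put $L_t:=W_t+h_t^2\sum_j\psi(p_{t,j})$. Since $h_t$ decreases and $h_t^2\delta_t=\eta_t^2$, equations (4.1) and (C.1) give

$$L_t-L_{t-1}\le-ch_t^2\sum_j(p_{t,j}r_{t,j}+\delta_tp_{t-1,j})-U_{t-1}-|\Delta_{t-1}|^2+C\eta_t^2.\tag{C.2}$$

Because $p_t\le p_{t-1}+p_tr_t$,

$$h_t^2\sum_j(p_{t,j}r_{t,j}+\delta_tp_{t-1,j})\ge\frac{h_t^2}2\sum_jp_{t,j}(r_{t,j}+\delta_t)\ge\eta_t|g_t|_1\ge c\eta_t\min\{1,\mathcal E_t\}-\eta_t^2.$$

Use this on half of the first term in (C.2), and recall that $\eta_t\ge\delta_t$ eventually. The result is

$$L_t\le L_{t-1}-c\delta_t\min\{1,L_{t-1}\}+C\delta_th_t^2\Big(1+\sum_j\ln_+\frac1{p_{t-1,j}}\Big).$$

By (4.1), the last parenthesis is $O(t^{1-b})$, and $h_t^2t^{1-b}=O(t^{1-2a})\to0$. As $\sum\delta_t=\infty$, it follows that $L_t\to0$.

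If $p_t$ is bounded away from $0$, the parenthesis is bounded. Since $h_{t-1}^2/h_t^2=1+o(\delta_t)$, induction then gives $L_t=O(h_t^2)$, which bounds both $\mathcal E_t/h_t^2$ and $p_t$. ∎

### C.2 Feasibility

The first lemma concerns perturbed unstable recurrences. Its constants do not depend on the size of the matrix, which matters because no lower bound on $p_t$ is known yet.

**Lemma C.1.** Given $\chi,c_0>0$, there are $\rho_0,c>0$, depending only on $\chi,c_0,\beta,d$, with the following property. Let $T$ be symmetric with all eigenvalues at least $-(1+\beta)$. Suppose its top eigenvalue $l_1$, with unit eigenvector $\psi$, is at least $(1+\beta)(1+2\chi)$. Suppose $x_0=0$, $|\langle\psi,x_1\rangle|\ge c_0|x_1|$, and

$$x_{k+1}+Tx_k+\beta x_{k-1}=e_k,\qquad|e_k|\le\rho_0l_1\sum_{i\le k}|x_i|\qquad(1\le k\le N).$$

Then $|x_{N+1}|\ge c(1+\chi)^N|x_1|$.

*Proof.* The interval $[(1+\beta+l_1)/2,\,l_1]$ contains an eigenvalue-free interval $(l-\nu,l+\nu)$ with $\nu\ge cl_1$. Split $x_k=x_k^++x_k^-$ along the eigenvalues above and below this gap. Define $Z>Z'>1$ by

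$$Z+\beta/Z=l,\qquad Z'+\beta/Z'=l-\nu.$$

Then $Z\ge1+\chi$ and $Z-Z'\ge\nu$. Put

$$X^\pm:=\sum_{k=1}^NZ^{-k}|x_k^\pm|,\qquad Y:=\sum_{k=1}^NZ^{-k}|e_k|,\qquad F:=Z^{-N}|x_{N+1}|.$$

Summing $(l+\nu)|x_k^+|\le|x_{k+1}^+|+\beta|x_{k-1}^+|+|e_k|$ with weights $Z^{-k}$ gives

$$\nu X^++|x_1^+|\le F+Y.\tag{C.3}$$

For an eigenvalue $l'\le l-\nu$, the roots of $z^2+l'z+\beta$ have moduli at most $Z'$ and $\sqrt\beta$. So the scalar homogeneous solution with initial values $0,1$ is at most $(Z')^{k-1}/(1-\sqrt\beta)$ in magnitude at time $k$. Variation of constants gives $\nu X^-\le C(|x_1|+Y)$.

By hypothesis, $Y\le C\rho_0l_1(X^++X^-)\le C\rho_0(|x_1|+F+Y)$. For small $\rho_0$, (C.3) now yields $c_0|x_1|\le|x_1^+|\le2F+c_0|x_1|/2$. ∎

Fix $\chi>0$ and a small $\rho>0$. For a time $t$, put $N:=\lceil\ln^2t\rceil$. Call a window $[s,s+N]\subset[t/2,t]$ *trapped* if

- $\theta\|P_{s-1}^{-1/2}HP_{s-1}^{-1/2}\|\ge1+\chi$, and
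- at each time $k$ in the window, $|p_k/p_{s-1}-1|_\infty\le\rho$, $|\Delta_k|\le\rho h_k$, $\mathcal E_k\le\rho^2$, and all batch frequencies are within $\rho$ of $1/n$.

**Lemma C.2.** If $\rho$ is small enough in terms of $\chi$, $\beta$ and the data, and $t$ exceeds a deterministic threshold, then a window is trapped with probability at most $1-1/n$, given the batches before it.

*Proof.* All constants here are deterministic and independent of $\rho$. Put $P:=P_{s-1}$ and $A:=P^{-1/2}HP^{-1/2}$. Assume $\theta\|A\|\ge1+\chi$ and $\mathcal E_s\le\rho^2$, since otherwise the window is not trapped. As $A_{jj}=H_{jj}/P_{jj}$, it holds that $\|P^{-1}\|\le C\|A\|$.

Let $\psi$ be a top unit eigenvector of $A$. By parts 1 and 2 of Lemma 2.2, for small $\rho$ there are indices $i,i'$ with

$$\big|\big\langle\psi,P^{-1/2}(\nabla\ell_i(w_s)-\nabla\ell_{i'}(w_s))\big\rangle\big|\ge c\|A\|^{1/2}.\tag{C.4}$$

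Fix every draw in the window except the first index of batch $s$. It suffices to show that the choices $i$ and $i'$ cannot both give trapped windows. Suppose they do, mark the second run with primes, and set

$$x_k:=P^{1/2}(w_{s+k}-w_{s+k}'),\qquad\check g_k:=P^{-1/2}(g_{s+k}-g_{s+k}'),\qquad\check m_k:=P^{-1/2}(m_{s+k}-m_{s+k}').$$

Then $x_0=0$ and $\check m_{-1}=0$. By (C.4), $|\langle\psi,\check g_0\rangle|\ge c|\check g_0|$ and $|\check g_0|\ge c/B_s$.

For $1\le k\le N$, both runs use the same batch. By convexity $\mathcal E\le\rho^2$ on the segment between them, so the batch Hessian there is within $C\rho$ of $H$. Thus

$$|\check g_k-Ax_k|\le C\rho\|A\||x_k|.$$

At time $s+k$, the two steps differ by

$$\Delta-\Delta'=-\frac{m-m'}p-\Delta'\,\frac{p-p'}p.$$

The triangle inequality for weighted Euclidean norms gives, coordinate-wise,

$$|p_{s+k}-p_{s+k}'|\le\frac C{h_{s+k}}\sum_{j=0}^k|g_{s+j}-g_{s+j}'|.$$

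Using $|\Delta'_{s+k}|\le\rho h_{s+k}$ and $|p_{s+k}/p_{s-1}-1|_\infty\le\rho$, it follows that

$$|x_{k+1}-x_k+\check m_k|\le C\rho\sum_{j=0}^k|\check g_j|.$$

In particular $x_1=-(1-\beta)\check g_0+O(\rho|\check g_0|)$. Eliminate $\check m_k$ using $\check m_k-\beta\check m_{k-1}=(1-\beta)\check g_k$. With $T:=(1-\beta)A-(1+\beta)I$, this gives

$$|x_{k+1}+Tx_k+\beta x_{k-1}|\le C\rho\|A\|\sum_{j\le k}|x_j|.$$

The top eigenvalue of $T$ is at least $(1+\beta)(1+2\chi)$, and also at least $(1-\beta)\|A\|/2$. For small $\rho$, Lemma C.1 gives $|x_{N+1}|\ge c(1+\chi)^N/B_s$, which exceeds every power of $t$. But $\|P\|\le C/\eta_t$ and the steps are bounded, so $|x_{N+1}|$ is polynomially bounded, a contradiction. ∎

*Proof of Lemma 4.2.* The first step is a polynomial lower bound on $p_t$. For each $j$, the $j$th coordinates of the $\bar g_i$ sum to zero and do not all vanish. So when $\mathcal E_s$ is small, two per-example gradients differ by at least $c$ in coordinate $j$. Conditioning on all but one index of the batch shows that $|g_{s,j}|\ge c/B_s$ with conditional probability at least $1/n$.

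Since $\mathcal E_s\to0$, the Borel–Cantelli lemma shows that, for all large $t$, this occurs at some $s\in[t-\ln^2t,t]$. Hence $v_{t,j}\ge c\delta_t/B_t^2$, and so $|\ln p_{t,j}|\le C\ln t$.

Next, $\sum_tt(1-1/n)^{\ln^2t}<\infty$. By Lemma C.2, almost surely, for all large $t$ the interval $[t/2,t]$ does not contain $N$ adjacent disjoint trapped windows.

Suppose $\theta\|P_t^{-1/2}HP_t^{-1/2}\|\ge1+2\chi$ for arbitrarily large $t$, and consider the last $\lceil\ln^6t\rceil$ times $s\le t$. Over these, $\sum\tau_s=o(1)$. By (4.1), $p_s\le(1+o(1))p_t$, so the instability is at least $1+\chi$ throughout. Also by (4.1),

$$\sum_s\sum_j-\ln(1-r_{s,j})\le C\ln t.$$

These times contain at least $c\ln^2t$ disjoint blocks of length $3N^2$, so on some block the displayed sum is $o(1)$. On that block $p_s$ is constant up to a factor $1+o(1)$, and $|D_s|=o(h_s)$. By (4.2), $|\Delta_s|=o(h_s)$ after its first $N$ steps. The rest of the block contains $N$ adjacent disjoint trapped windows, a contradiction. Letting $\chi\to0$ along a sequence completes the proof. ∎

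### C.3 Optimality

*Proof of Lemma 4.3.* Write $\approx$ for equality up to $h_t^2(O(\alpha_t^2)+o(\alpha_t+\delta_t))$. The Hessian of $R$ tends to $H$ along the segments joining the iterates. With (4.3), Taylor expansion at $w_t$ gives

$$\mathcal E_{t+1}-\mathcal E_t\approx\langle g_t,\Delta_t\rangle+\tfrac12|\Delta_t|_H^2,\qquad\mathcal E_t-\mathcal E_{t-1}\approx\langle g_t,\Delta_{t-1}\rangle-\tfrac12|\Delta_{t-1}|_H^2.$$

By (4.1) and (4.4), inside quadratic expressions $P_{t-1}$ may be replaced by $P_t$, and $D_t$ by $-(\Delta_t-\beta\Delta_{t-1})/(1-\beta)$. Put $\Sigma_t:=\Delta_t+\Delta_{t-1}$, and note the identities

$$(1+\beta)\big(|\Delta_t|_H^2+\beta|\Delta_{t-1}|_H^2\big)=|\Delta_t-\beta\Delta_{t-1}|_H^2+\beta|\Sigma_t|_H^2,$$

$$\frac{\Delta_t-\beta\Delta_{t-1}}{1-\beta}=\frac{\Sigma_t}2+\frac{\Delta_t-\Delta_{t-1}}{4\theta}.$$

Since $g_t=P_tD_t$, the first identity shows that the increment of $(\mathcal E_{t+1}-\beta\mathcal E_t)/(1-\beta)$ is

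$$\approx-D_t^\top(P_t-\theta H)D_t+\frac\beta{2(1-\beta^2)}|\Sigma_t|_H^2.$$

By the second identity, the increment of the term multiplying $K$ is

$$\approx\langle g_t,\Sigma_t\rangle+\frac{|\Delta_t|_{P_t}^2-|\Delta_{t-1}|_{P_t}^2}{4\theta}\approx-\tfrac12|\Sigma_t|_{P_t}^2.$$

As $P_t\succeq cI$, the two terms in $\Sigma_t$ have nonpositive sum for large $K$. Finally $V_t$ is bounded, so changing the normalization from $h_{t-1}^2$ to $h_t^2$ costs $O(1/t)=o(\delta_t)$. ∎

*Proof of Lemma 4.4.* Suppose $\alpha_t\ge c$ along a sequence of times. The quantities $P_t$, $\Delta_t/h_t$, $g_t/h_t$, $\mathcal E_t/h_t^2$, $\alpha_t$ and $V_t$ are bounded. Pass to a subsequence along which their values at time $t+k$ converge for every $k\in\mathbb Z$. Within this proof, call the limits $P_k,\Delta_k,g_k,\mathcal E_k,\alpha_k,V_k$.

Then $\alpha_0>0$. By (4.4), $\sum_k\alpha_k<\infty$ and $|g_k|^2\le C\alpha_k$. By Lemma 4.2, $P_k\succeq\theta H$, so Lemma 4.3 gives $V_k-V_{k-1}\le C\alpha_k^2$. Moreover,

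$$g_{k+1}=g_k+H\Delta_k,\qquad P_k\Delta_k=\beta P_{k-1}\Delta_{k-1}-(1-\beta)g_k.\tag{C.5}$$

Since $g_k\to0$ as $k\to-\infty$, every $g_k$ lies in the range $S$ of $H$. Write $g_k=Hx_k$ with $x_k\in S$, so that $x_{k+1}-x_k=\Pi_S\Delta_k$. The limiting Taylor identity shows that $\mathcal E_k-\frac12|x_k|_H^2$ is constant in $k$. With $\bar x_k:=(x_k+x_{k+1})/2$, it follows that

$$V_k-V_{-\infty}=\frac{|\bar x_k|_H^2}2+\frac{|\Delta_k|_H^2}8+\frac{\bar x_k^\top H\Delta_k}{4\theta}+K\Big(|\bar x_k|_H^2+\frac{\Delta_k^\top(P_k-\theta H)\Delta_k}{4\theta}\Big).$$

The cross term is at least $-|\Delta_k|_H^2/16-|\bar x_k|_H^2/(4\theta^2)$. For $K\ge1/(4\theta^2)$, therefore,

$$\frac{|\Delta_k|_{P_k}^2}{16\theta}\le V_k-V_{-\infty}\le C\sum_{i\le k}\alpha_i^2.$$

Hence $\sup_{i\le k}\alpha_i\le C(\sup_{i\le k}\alpha_i)\sum_{i\le k}\alpha_i$. For sufficiently negative $k$, this forces $\alpha_i=0$ for all $i\le k$. Then $\Delta_k=g_k=0$, and (C.5) propagates this forward, contradicting $\alpha_0>0$. ∎

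*Proof of Lemma 4.5.* Write $P_*=\operatorname{diag}(p^*)$, where $p_j^*\ge\theta H_{jj}>0$. Define the bounded sequence

$$\Psi_t:=2\sum_j\Big(p_{t,j}-p_j^*-p_j^*\ln\frac{p_{t,j}}{p_j^*}\Big)\ge0.$$

By (4.1) and Lemma 4.4, $\ln(p_{t,j}/p_{t-1,j})=\frac12(r_{t,j}-\delta_t)+o(\alpha_t+\delta_t)$. Thus

$$\Psi_t-\Psi_{t-1}=\sum_j(p_{t,j}-p_j^*)(r_{t,j}-\delta_t)+o(\alpha_t+\delta_t).$$

Feasibility of $P_*$ gives $h_t^{-2}D_t^\top(P_t-\theta H)D_t\ge\sum_j(p_{t,j}-p_j^*)r_{t,j}$. Adding Lemma 4.3 therefore yields

$$(V_t+\Psi_t)-(V_{t-1}+\Psi_{t-1})\le-\delta_t\operatorname{tr}(P_t-P_*)+o(\alpha_t+\delta_t).\tag{C.6}$$

Every limit point of $P_t$ is feasible for (1.1), so $\operatorname{tr}(P_t-P_*)\ge-o(1)$. Fix $\vartheta>0$. By compactness and uniqueness of $P_*$, there is $c_\vartheta>0$ such that, for large $t$,

$$\Psi_t\ge\vartheta\quad\Longrightarrow\quad\operatorname{tr}(P_t-P_*)\ge c_\vartheta.\tag{C.7}$$

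By Lemma 4.4, $V_t=(1+2K)\mathcal E_t/h_t^2+o(1)\ge-o(1)$. Give time $s$ the mass $\delta_s$, and call it *quiet* if $\alpha_s\le C_0\delta_s$. By (4.4), for large $C_0$ the quiet times carry mass at least $1/2$ in every interval of mass between $1$ and $2$. At a quiet time $|g_s|\le C\eta_s$, so Lemma 2.2 gives $\mathcal E_s\le C\eta_s$. This is $o(h_s^2)$ because $b>a$, and hence $V_s=o(1)$.

Suppose $\Psi_t\ge2\vartheta$ for arbitrarily large $t$. Fix an integer $L$, and take $L$ consecutive intervals ending at $t$, each of mass between $1$ and $2$. For any quiet $s$ among them, summing (C.6) and using (4.4) gives

$$\Psi_t\le\Psi_s-\sum_{s<k\le t}\delta_k\operatorname{tr}(P_k-P_*)+o(1).\tag{C.8}$$

In particular $\Psi_s\ge\vartheta$ at all these quiet times, so (C.7) applies to them. Now use (C.8) with a quiet $s$ in the earliest interval:

$$0\le\sup_k\Psi_k-c_\vartheta(L-1)/2+o(1).$$

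This is false for large $L$. Thus $\Psi_t\to0$, which proves the lemma and part 2 of Theorem 1.2. ∎

### C.4 Parameter convergence

*Proof of part 3 of Theorem 1.2.* Put $x_t:=\Pi_Sw_t-\bar w$ and $y_t:=\Pi_{P_{t-1}}(w_t-\bar w)$. By Lemmas 2.2 and 4.4, $|x_t|\le C|\nabla R(w_t)|=o(h_t)$. Every $\Pi_P$ is the identity on $S^\perp$, so $y_t-w_t$ is bounded, and

$$y_{t+1}-y_t=-M_{P_t}m_t+(\Pi_{P_t}-\Pi_{P_{t-1}})x_t.$$

Let $f_{s,i}$ be the frequency of index $i$ in batch $s$. Since $M_{P_t}$ vanishes on $S$,

$$M_{P_t}m_t=\sum_{i\in I_c}\lambda_{t,i}M_{P_t}z_i,\qquad\lambda_{t,i}:=(1-\beta)\sum_{0\le k<t}\beta^kf_{t-k,i}\,\ell'(\langle w_{t-k},z_i\rangle).$$

The term $k=0$ bounds $\lambda_{t,i}$ below, and part 3 of Lemma 2.2 bounds it above. Together they give $\lambda_{t,i}=\Theta(e^{\langle y_t,z_i\rangle})$, which tends to $0$.

Thus $y_t$ follows the recursion of Lemma 2.3 with $P=P_*$, $\omega=1$, and $\mu_t=0$. By Lemma 4.5 and (4.4), its error satisfies

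$$|e_t|\le o\Big(\sum_i\lambda_{t,i}\Big)+o\big(h_t(\alpha_t+\delta_t)\big).$$

Since $h_t$ decreases, summation by parts and (4.4) give

$$\sum_{s\le t}h_s(\alpha_s+\delta_s)\le C+C\sum_{s\le t}h_s\delta_s\le C+C\sum_{s\le t}s^{-a-b/2}=O(\ln t),$$

where the last step uses $2a+b\ge2$. Hence $\sum_{s\le t}|e_s|=o(\ln t+J_t)$, and case 1 of Lemma 2.3 gives $w_t/\ln t\to u_{P_*}(1,0)$. ∎
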